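# A short convergence proof for a gradient projection method for the $n$-coupling problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the sublinear convergence of the constant-stepsize gradient projection method of Kum and Yun for the Wasserstein barycenter of nondegenerate centered Gaussian measures on $\mathbb R^d$. One matrix identity gives both the convexity of the objective and the Lipschitz bound for its gradient, and one telescoping inequality gives the rate. If $[\alpha I,\beta I]$ is the feasible order interval and $L$ is a Lipschitz constant of the gradient on it, then $Ld\beta(1+2\beta)/\epsilon$ iterations give accuracy $\epsilon$ from any feasible starting point. This implies the published bound $32Ld\beta^2/\epsilon$ when $\beta\ge 1/30$. We also recover that bound in the case treated by its original proof. An example shows that it is false without some restriction.

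*2020 Mathematics Subject Classification.* 90C25, 49Q22, 15A45.

*Key words and phrases.* $n$-coupling problem, Wasserstein barycenter, positive definite matrix, gradient projection method.

## 1. Introduction

Let $\mathbb P$ be the cone of $d\times d$ positive definite matrices. The $L^2$-Wasserstein distance between centered Gaussian measures with covariances $A,B\in\mathbb P$ is given by [8]
$$d_W^2(A,B)=\operatorname{tr}(A+B)-2\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}.$$
Given $A_1,\dots,A_n\in\mathbb P$ and positive weights $w_j$ with sum one, the $n$-coupling problem amounts to
$$\min_{X\in\mathbb P}\ f(X):=\sum_{j=1}^n w_j\,d_W^2(X,A_j).\tag{1}$$
Agueh and Carlier [2] showed that it has a unique solution $X^*$, and Bhatia, Jain and Lim [6] gave a matrix-analytic treatment. The solution lies in the Löwner interval $\mathcal D=[\alpha I,\beta I]$, where
$$\sqrt\alpha=\sum_{j=1}^n w_j\sqrt{\lambda_{\min}(A_j)},\qquad \sqrt\beta=\sum_{j=1}^n w_j\sqrt{\lambda_{\max}(A_j)}.$$

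Kum and Yun [10, Theorem 3.1] estimated a Lipschitz constant $L$ of $\nabla f$ on $\mathcal D$. They then studied gradient projection with stepsize $1/L$ along the feasible direction (Algorithm 1 below). Their main result [10, Theorem 4.2] states that the iterates satisfy
$$f(X^{(k)})-f(X^*)\le\epsilon\qquad\text{whenever}\qquad k\ge\left\lceil \frac{32Ld\beta^2}{\epsilon}\right\rceil.\tag{2}$$
Their proof divides the steps into two cases, according to whether $f$ decreases by less than $2d\beta^2/L$, and treats only the steps for which it does. The omitted case matters: **as stated, (2) is false for some data with small $\beta$** (Example 4.4).

The purpose of this paper is to prove the correct statement by a simpler argument. For all data, all starting points in $\mathcal D$ and all Lipschitz constants $L>0$, we show that
$$f(X^{(k)})-f(X^*)\le \frac{Ld\beta(1+2\beta)}{k}\qquad(k\ge1).$$
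This is the $O(L/k)$ rate asserted in [10]. We obtain (2) itself, with its constant, if $\beta\ge1/30$, if $\epsilon\le120d\beta^3$, or if the first step belongs to the case treated in [10].

Several earlier works are close to ours. Bhatia, Jain and Lim [5] bounded the Hessian of $f$ by means of an integral representation of fractional powers. They deduced linear convergence for the other form of gradient projection, in which the stepsize sits inside the projection; see also [3, Appendix C.2]. The Lipschitz constant in our Theorem 3.1 already follows from their estimates. Our proof uses neither Hessians nor integral representations, nor the perturbation theorem for operator monotone functions used in [10]. It adapts the classical device of subtracting two quadratic matrix equations, familiar from perturbation bounds for square roots [13].

For general smooth convex objectives, $O(1/k)$ rates along the feasible direction are known for stepsizes at most one. Bonettini and Prato [7] combine the variational inequality of the projection, a recursion for the distance to a minimizer, and the monotonicity of the objective values. Tseng and Yun [14] and Lee and Wright [11] separate an initial linear phase from a sublinear one. Our one-step inequality (11) comes from a comparison argument of Nesterov [12], also used in [11]. We sum it with the weights familiar from the Frank–Wolfe method [9], shifted by $2L$. The shift covers both phases at once, and the variational inequality, the distance recursion and monotonicity are not needed.

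Section 2 computes the gradient and shows that short gradient steps preserve $\mathcal D$. Section 3 proves convexity and Lipschitz continuity. Section 4 contains the convergence theorem and the counterexample, and Section 5 closes with some remarks. No result of [10] is used.

## 2. The $n$-coupling problem

We work in the space of real symmetric (or complex Hermitian) matrices, with $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the Frobenius norm $\|\cdot\|$. Apart from calculus and elementary linear algebra, we use only the operator monotonicity of the square root: $0\le M\le N$ implies $M^{1/2}\le N^{1/2}$ [4, Chapter V].

The gradient formula is known [6], and we recall its derivation. Differentiating $N^2=M$ for $N\in\mathbb P$ gives $N\dot N+\dot NN=\dot M$, and hence $2\operatorname{tr}\dot N=\operatorname{tr}(M^{-1/2}\dot M)$. Taking $M=A_j^{1/2}XA_j^{1/2}$, we get
$$\nabla f(X)=I-\sum_{j=1}^n w_jT_j(X),\qquad T_j(X):=A_j^{1/2}(A_j^{1/2}XA_j^{1/2})^{-1/2}A_j^{1/2}.\tag{3}$$
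The matrix $T=T_j(X)$ is positive definite and satisfies
$$TXT=A_j.\tag{4}$$
Thus $(X^{1/2}TX^{1/2})^2=X^{1/2}A_jX^{1/2}$ lies between $\lambda_{\min}(A_j)X$ and $\lambda_{\max}(A_j)X$. Taking square roots gives
$$\sqrt{\lambda_{\min}(A_j)}\,X^{-1/2}\le T_j(X)\le\sqrt{\lambda_{\max}(A_j)}\,X^{-1/2}.\tag{5}$$

**Lemma 2.1.** *If $X\in\mathcal D$ and $0\le s\le2\alpha$, then $X-s\nabla f(X)\in\mathcal D$.*

*Proof.* By (3) and (5), $I-\sqrt\beta X^{-1/2}\le\nabla f(X)\le I-\sqrt\alpha X^{-1/2}$. Each eigenvalue $x\in[\alpha,\beta]$ of $X$ satisfies
$$1-\sqrt{\frac\alpha x}=\frac{x-\alpha}{x+\sqrt{\alpha x}}\le\frac{x-\alpha}{2\alpha},\qquad \sqrt{\frac\beta x}-1=\frac{\beta-x}{x+\sqrt{\beta x}}\le\frac{\beta-x}{2\alpha}.$$
Hence $X-\beta I\le2\alpha\nabla f(X)\le X-\alpha I$. This is the claim for $s=2\alpha$, and the convexity of $\mathcal D$ gives the rest. $\square$

Let $X^*$ minimize $f$ on the compact set $\mathcal D$. By the lemma, $-\nabla f(X^*)$ is a feasible direction at $X^*$, so $\nabla f(X^*)=0$. Theorem 3.1 will show that $f$ is strictly convex, so $X^*$ is the unique solution of (1). No fixed point theorem is required.

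Since $\operatorname{tr}(A_j^{1/2}XA_j^{1/2})^{1/2}=\operatorname{tr}(XT_j(X))$ and $\sum_jw_jT_j(X^*)=I$, we have $f(X^*)=\sum_jw_j\operatorname{tr}A_j-\operatorname{tr}X^*$. Clearly $f(X)\le\sum_jw_j\operatorname{tr}A_j+\operatorname{tr}X$. Therefore, for $X\in\mathcal D$,
$$f(X)-f(X^*)\le2d\beta,\qquad \|X-X^*\|^2\le R^2:=d(\beta-\alpha)^2.\tag{6}$$
The second estimate holds because the eigenvalues of $X-X^*$ lie in $[\alpha-\beta,\beta-\alpha]$.

## 3. Lipschitz continuity

**Theorem 3.1.** *The function $f$ is strictly convex on $\mathbb P$, and*
$$\|\nabla f(X)-\nabla f(Y)\|\le\frac{\sqrt\beta}{2\alpha^{3/2}}\,\|X-Y\|\qquad(X,Y\in\mathcal D).$$

*Proof.* Let $X,Y\in\mathbb P$. Fix $j$ and put $T=T_j(X)$, $S=T_j(Y)$ and $\Delta_j=T-S$. By (4), $S^{-1}TX=S^{-1}A_jT^{-1}=YST^{-1}$, so
$$Y-X=S^{-1}\Delta_jX+Y\Delta_jT^{-1}.\tag{7}$$
Multiplying by $\Delta_j$ and taking the trace gives
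$$\langle\Delta_j,Y-X\rangle=\operatorname{tr}(\Delta_jS^{-1}\Delta_jX)+\operatorname{tr}(\Delta_jY\Delta_jT^{-1}).\tag{8}$$
If $P\ge pI$ and $Q\ge qI$ with $p,q>0$, then $\operatorname{tr}(\Delta_jP\Delta_jQ)\ge pq\|\Delta_j\|^2$. For $X\ne Y$ we have $\Delta_j\ne0$ by (7), so (8) is positive. Since $\nabla f(Y)-\nabla f(X)=\sum_jw_j\Delta_j$, the gradient is strictly monotone and $f$ is strictly convex.

Now let $X,Y\in\mathcal D$. By (5), both $S^{-1}$ and $T^{-1}$ are at least $\sqrt{\alpha/\lambda_{\max}(A_j)}\,I$. Thus (8) gives
$$\|\Delta_j\|\,\|Y-X\|\ge\frac{2\alpha^{3/2}}{\sqrt{\lambda_{\max}(A_j)}}\,\|\Delta_j\|^2.$$
Solve for $\|\Delta_j\|$ and sum with the weights $w_j$. $\square$

Put $L_{\min}=\min_j\lambda_{\min}(A_j)$ and $L_{\max}=\max_j\lambda_{\max}(A_j)$. Since $L_{\min}\le\alpha\le\beta\le L_{\max}$,
$$\frac{\sqrt\beta}{2\alpha^{3/2}}\le\frac{L_{\max}^2}{2\alpha^{3/2}L_{\min}^{3/2}}\le\frac{L_{\max}^2}{2L_{\min}^3}.$$
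Hence Theorem 3.1 contains [10, Theorem 3.1].

## 4. The gradient projection method

Let $L>0$ be any Lipschitz constant of $\nabla f$ on $\mathcal D$, and let $[\,\cdot\,]^+$ be the nearest-point projection onto $\mathcal D$. We consider the iteration [10, (15)].

---

**Algorithm 1** (GPM with constant stepsize)

Take any $X^{(0)}\in\mathcal D$. For $k=0,1,\dots$:

**Step 1.** $\bar X^{(k)}=[X^{(k)}-\nabla f(X^{(k)})]^+$.

**Step 2.** $X^{(k+1)}=X^{(k)}+\frac1L(\bar X^{(k)}-X^{(k)})$.

---

When $L<1$, Step 2 moves beyond $\bar X^{(k)}$, so feasibility needs an argument. This point is not addressed in [10].

**Lemma 4.1.** *All iterates lie in $\mathcal D$. If $\alpha<\beta$, then $1/L\le2\alpha$.*

*Proof.* If $\alpha=\beta$, then $\mathcal D$ is a single point and the iterates are constant. Let $\alpha<x\le\beta$. By (3),
$$\nabla f(xI)-\nabla f(\alpha I)=(\alpha^{-1/2}-x^{-1/2})\sum_jw_jA_j^{1/2}\ge\bigl(1-\sqrt{\alpha/x}\bigr)I.$$
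So $L(x-\alpha)\ge1-\sqrt{\alpha/x}$. Dividing by $x-\alpha$ and letting $x\downarrow\alpha$ gives $L\ge1/(2\alpha)$.

Suppose $X^{(k)}\in\mathcal D$. If $L\ge1$, then $X^{(k+1)}$ is a convex combination of points of $\mathcal D$. If $L<1$, then $1<1/L\le2\alpha$. Lemma 2.1 then shows that the projection in Step 1 is inactive, and that $X^{(k+1)}=X^{(k)}-\frac1L\nabla f(X^{(k)})\in\mathcal D$. $\square$

We now come to the main result. Write $e_k=f(X^{(k)})-f(X^*)\ge0$.

**Theorem 4.2.** *For every $X^{(0)}\in\mathcal D$, every Lipschitz constant $L>0$ of $\nabla f$ on $\mathcal D$, and every $k\ge0$, Algorithm 1 satisfies*
$$e_k\le\frac{4L^2e_0+2LR^2k}{(k+2L)^2}.\tag{9}$$
*In particular, for $k\ge1$,*
$$e_k\le\frac Lk\Bigl(2R^2+\frac{e_0}2\Bigr)\le\frac{Ld\beta(1+2\beta)}k.\tag{10}$$

*Proof.* Put $X=X^{(k)}$ and $q(Y)=\langle\nabla f(X),Y-X\rangle+\frac12\|Y-X\|^2$. Completing the square shows that $\bar X^{(k)}$ minimizes $q$ on $\mathcal D$. Integrating the Lipschitz bound along the segment from $X$ to $X^{(k+1)}$, which lies in $\mathcal D$, gives
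$$e_{k+1}-e_k\le\langle\nabla f(X),X^{(k+1)}-X\rangle+\frac L2\|X^{(k+1)}-X\|^2=\frac1Lq(\bar X^{(k)}).$$
For $0\le\theta\le1$, compare $\bar X^{(k)}$ with $X+\theta(X^*-X)\in\mathcal D$. Convexity gives $\langle\nabla f(X),X^*-X\rangle\le-e_k$, so by (6),
$$e_{k+1}\le\Bigl(1-\frac\theta L\Bigr)e_k+\frac{\theta^2R^2}{2L}.\tag{11}$$
Take $m=k+2L$ and $\theta=2L/(m+1)$. Then
$$(m+1)^2e_{k+1}\le(m^2-1)e_k+2LR^2\le m^2e_k+2LR^2.$$
So $(k+2L)^2e_k$ increases by at most $2LR^2$ at each step, which is (9). The bounds (10) follow from $(k+2L)^2\ge\max\{k^2,8Lk\}$ and (6). $\square$

**Corollary 4.3.** *Let $\epsilon>0$. The assertion (2) holds under any one of the following conditions:*

*(a) $e_0\le60d\beta^2$;*

*(b) $\beta\ge1/30$;*

*(c) $e_0-e_1\le2d\beta^2/L$;*

*(d) $\epsilon\le120d\beta^3$.*

*Proof.* Under (a), $2R^2+e_0/2\le32d\beta^2$, so (10) gives (2). Condition (b) implies (a) by (6). Condition (c) also implies (a), because (11) with $k=0$ and $\theta=1$ gives $e_0\le L(e_0-e_1)+R^2/2$. Finally, if $k\ge32Ld\beta^2/\epsilon$, then (9) and (6) give
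$$e_k\le\frac{2Ld\beta^2}k+\frac{8L^2d\beta}{k^2}\le\frac\epsilon{16}+\frac{\epsilon^2}{128d\beta^3},$$
which is at most $\epsilon$ under (d). $\square$

The proof in [10] requires the inequality in (c) at every step, whereas we require it only at the first. Condition (b) holds for all the test problems in [10]. The following example shows that the conditions cannot simply be dropped, even if $32$ is replaced by another constant.

**Example 4.4.** Let $d=2$ and $c>0$, and take $A_j=\operatorname{diag}(c,4c)$ for all $j$. Then $\alpha=c$, $\beta=4c$ and $X^*=A_1$. Let $X^{(0)}=cI$, and let $L$ be any Lipschitz constant of $\nabla f$ on $\mathcal D$. By Lemma 4.1, $1/L\le2c$.

We have $\nabla f(\operatorname{diag}(c,x))=\operatorname{diag}(0,1-2\sqrt{c/x})$, and the projection of a diagonal matrix clips its diagonal entries to $[c,4c]$. Hence $X^{(k)}=\operatorname{diag}(c,x_k)$ with $x_0=c$ and $x_{k+1}-x_k\le3c/L$. If $k<5L/12$, then $x_k<9c/4$, and so
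$$e_k=(2\sqrt c-\sqrt{x_k})^2>c/4.$$
Now take $\epsilon=c/4$ and any $C>0$. The integer $k=\lceil CLd\beta^2/\epsilon\rceil=\lceil128CLc\rceil$ satisfies $k/L\le(128C+2)c$. Therefore $e_k>\epsilon$ as soon as $(128C+2)c<5/12$. For $C=32$ this holds with $c=10^{-4}$, which contradicts (2).

## 5. Concluding remarks

The convergence analysis of Algorithm 1 reduces to the identity (7) and the inequality (11), with Lemma 2.1 providing the minimizer and feasibility.

The failure of (2) is a matter of scale. Multiplying the data and the starting point by $c$ multiplies $e_0$ by $c$ but $d\beta^2$ by $c^2$, so the initial gap cannot be absorbed into $d\beta^2$ when $c$ is small. The additional term $Ld\beta/\epsilon$ in the iteration count from (10) is necessary up to a constant factor. In Example 4.4 it equals $32L$, and at least $5L/12$ steps are required.

We have treated only the constant-stepsize method. The accelerated method in [10] is analyzed there by appeal to a general theorem of Tseng, and the constant of Theorem 3.1 may be used in it. For linearly convergent methods for (1), see [1, 3, 5].

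## References

[1] A. Afham, *Projected Riemannian gradient descent for the Bures–Wasserstein barycenter: dimension-independent linear convergence at unit step size*, preprint arXiv:2609.03762, 2026.

[2] M. Agueh and G. Carlier, *Barycenters in the Wasserstein space*, SIAM J. Math. Anal. **43** (2011), no. 2, 904–924.

[3] J. M. Altschuler, S. Chewi, P. Gerber, and A. J. Stromme, *Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent*, Adv. Neural Inf. Process. Syst. **34** (2021); arXiv:2106.08502.

[4] R. Bhatia, *Matrix Analysis*, Graduate Texts in Mathematics, **169**, Springer-Verlag, New York, 1997.

[5] R. Bhatia, T. Jain, and Y. Lim, *Strong convexity of sandwiched entropies and related optimization problems*, Rev. Math. Phys. **30** (2018), 1850014; arXiv:1807.00978.

[6] R. Bhatia, T. Jain, and Y. Lim, *On the Bures–Wasserstein distance between positive definite matrices*, Expo. Math. **37** (2019), 165–191.

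[7] S. Bonettini and M. Prato, *New convergence results for the scaled gradient projection method*, Inverse Problems **31** (2015), 095008; arXiv:1406.6601.

[8] C. R. Givens and R. M. Shortt, *A class of Wasserstein metrics for probability distributions*, Michigan Math. J. **31** (1984), no. 2, 231–240.

[9] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proc. 30th Int. Conf. on Machine Learning, 2013, 427–435.

[10] S. Kum and S. Yun, *Gradient projection methods for the $n$-coupling problem*, J. Korean Math. Soc. **56** (2019), no. 4, 1001–1016.

[11] C.-P. Lee and S. J. Wright, *Inexact successive quadratic approximation for regularized optimization*, Comput. Optim. Appl. **72** (2019), 641–674; arXiv:1803.01298.

[12] Yu. Nesterov, *Gradient methods for minimizing composite functions*, Math. Program. **140** (2013), 125–161.

[13] B. A. Schmitt, *Perturbation bounds for matrix square roots and Pythagorean sums*, Linear Algebra Appl. **174** (1992), 215–227.

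[14] P. Tseng and S. Yun, *Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization*, J. Optim. Theory Appl. **140** (2009), 513–535.
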